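# What a Small Salient Space Buys: Sharp Bounds for Random Block Attacks on Lipschitz Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

H-SPLID attributes robustness in part to the dimension $s$ of a salient latent space, and tests it by attacking randomly placed blocks of the input. We determine how much protection this dimension can guarantee. The input is divided into blocks of $b$ coordinates, and an adversary with $\ell_2$ budget $r$ controls a random fraction $p$ of the blocks. Suppose that the input law is regular at the scale of the attack, as every absolutely continuous law is for small $r$. For $sp\le1$, the largest expected deviation of an $L$-Lipschitz encoder is then, up to absolute constants,

$$Lr\sqrt{sp}\quad(b=1),\qquad Lr\sqrt{sp\log(e/(sp))}\quad(b=2),\qquad Lr\,(sp)^{1/b}\quad(b\ge3).$$

The bounds need no curvature condition and have no remainder term. For $b\ne2$ we also find the sharp bound for every linear head. The factor $\sqrt{ks}$ in the H-SPLID bound, where $k$ is the number of classes, is optimal for heads with bounded entries.

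## 1 Introduction

A network that reads only a few latent features should be hard to disturb through a small part of its input. Miklautz et al. [1] build H-SPLID on this idea. They state a first-order bound on the expected change of the output, proportional to $r\sqrt{ks}$ and to the Hilbert–Schmidt Independence Criterion (HSIC) between input and representation. Their experiments include attacks confined to a random block, but the size of the attacked region does not enter their bound.

A simple test shows that this size matters in a way that gradients do not reveal. Split the input into $N$ blocks of $b$ coordinates and give the adversary one block at random. A linear feature of norm one moves by at most $r/\sqrt N$ on average. Now place cones of slope one and radius of order $rN^{-1/b}$ in each block, so that a typical input has a cone within reach, and let the feature be their maximum. A typical clean input avoids all the cones, while the adversary climbs one. For large $b$ the feature moves by a constant fraction of $r$.

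We show that for $b\ge3$ no encoder does worse than such cones, even when the adversary coordinates many blocks. Our contributions are as follows. All upper bounds use the regularity condition in Assumption 3.1.

- We prove matching upper and lower bounds for $\ell_2$ attacks in terms of $s$, $p$ and $b$ (Theorem 3.2). The square-root law holds for all Lipschitz encoders when $b=1$ and fails for every $b\ge2$.
- We bound the volume of vulnerable inputs at finite radius (Theorem 3.3). This gives a guarantee for arbitrary classifiers, with no condition on the decision boundary (Corollary 3.6).
- For $b\neq2$ we identify the function of the head's singular values that replaces the salient dimension (Theorem 3.4). For every $b$ we show that $\sqrt{ks}$ cannot be improved under the normalization of [1] (Corollary 3.5).

## 2 Related Work

**HSIC and salient features.** The bound of [1, Theorem 3.2] extends one of Wang et al. [2]. We use neither result. Section 3.3 explains why our bounds contain no HSIC factor.

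**Attacks in random subspaces.** The closest results are due to Fawzi et al. [3]. They show that restricting an attack to a uniformly random subspace of relative dimension $p$ multiplies the distance to the decision boundary by about $p^{-1/2}$. They require the curvature of the boundary times this distance to be $O(p)$. Dohmatob et al. [4] bound the success of subspace attacks from below under regularity conditions on the classifier. Godfrey et al. [5] observe the $\sqrt p$ scaling experimentally and derive it for linear models and random coordinate subspaces.

We prove the robustness half of this scaling for coordinate masks and every classifier, and we find what replaces it for blocks. Unlike [3], we average over the input.

**Analytic tools.** Regularization by sup-convolution is classical [6], and our block-by-block use of it is in the spirit of Maurey's tensorization argument [7]. We also use pointwise maximal-function bounds for Sobolev functions [8] and maximal functions of varying aperture [9]. Our example for $b=2$ is built from the usual logarithmic cutoff in the plane.

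## 3 Methodology

### 3.1 Problem Setup

Write $x=(x_1,\dots,x_N)\in(\mathbb R^b)^N=\mathbb R^d$. As in [1], the network is $h=Wf$, where $f:\mathbb R^d\to\mathbb R^s$ is the salient part of an $L$-Lipschitz encoder and $W\in\mathbb R^{k\times s}$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

Fix $1/N\le p\le1$. The *mask* $T\subseteq\{1,\dots,N\}$ is independent of $x$. It either contains each block independently with probability $p$, or is a uniform subset of size $pN$. The adversary sees $x$ and $T$ and achieves the deviation

$$D_h=\max\big\{|h(x+\delta)-h(x)|:\ \delta_i=0\text{ for }i\notin T,\ \ |\delta|\le r,\ \ |\delta_i|\le a\text{ for all }i\big\}.$$

Here $a\le r$ is a budget per block. We call $a=r$ the *plain attack*. It is the $\ell_2$ adversary of [1], restricted to the mask. An attack with $\|\delta\|_\infty\le\epsilon$ satisfies $|\delta_i|\le\epsilon\sqrt b$.

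**Assumption 3.1 (Regularity at the Attack Scale).** For some $\lambda\ge a/\sqrt b$, the law of $x$ is within total variation distance $p$ of a law whose density $\nu$ satisfies

$$|\log\nu(x)-\log\nu(y)|\le\|x-y\|_1/\lambda .$$

Appendix A verifies the assumption in three cases:

1. Any data distribution, after adding independent Laplace noise of scale $\lambda\ge a/\sqrt b$ to each coordinate.
2. Any absolutely continuous law, once $a$ is small enough in terms of the law and $p$.
3. The truncated normal law $\mathcal N_R(0,\sigma^2I_d)$ of [1], if $R\ge\sigma(\sqrt d+\sqrt{2\log 2d})$ and $a\le\sigma\sqrt b/(2\sqrt{\log2d})$.

Some assumption is needed. If $x=0$ almost surely and $h(x)=|x|$, the plain attack achieves $D_h=r$ whenever $T$ is nonempty.

### 3.2 Theoretical Guarantees

For $0<q,\theta\le1$ define the following rates, and put $\varphi_b(q)=1$ for $q>1$.

| | $b=1$ | $b=2$ | $b\ge3$ |
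|---|---|---|---|
| $\varphi_b(q)$ | $\sqrt q$ | $\sqrt{q\log(e/q)}$ | $q^{1/b}$ |
| $\psi_b(\theta)$ | $\theta^{-2}$ | $\theta^{-2}\log(e/\theta)$ | $\theta^{-b}$ |

**Theorem 3.2 (Sharp Dependence on the Salient Dimension).**

(i) *Under Assumption 3.1, every $L$-Lipschitz $f:\mathbb R^d\to\mathbb R^s$ satisfies*
$$\mathbb E D_f\le C\,Lr\,\varphi_b(sp).$$

(ii) *For the plain attack, every $r>0$ and every input law, some $L$-Lipschitz $f:\mathbb R^d\to\mathbb R^s$ satisfies*
$$\mathbb P\big(D_f\ge c\,Lr\,\varphi_b(sp)\big)\ge c .$$

The proofs are in Appendices B and D. Thus a smaller salient space improves the worst-case guarantee, but only once $s<1/p$. In that range, halving the rate takes a reduction of $s$ by a factor of $4$ when $b=1$, and by a factor of $2^b$ when $b\ge3$.

Part (i) follows from a bound on the volume of vulnerable inputs, a finite-radius analogue of the quantity in [1, Corollary 3.3].

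**Theorem 3.3 (Volume of the Vulnerable Region).** *Let Assumption 3.1 hold. Let $h:\mathbb R^d\to\mathbb R^k$ be $1$-Lipschitz, with $\|\nabla h\|_F^2\le s$ almost everywhere for some real $s\ge1$. Then for $0<\theta\le1$,*

$$\mathbb P(D_h\ge\theta r)\le C^b\,sp\,\psi_b(\theta).$$

*Consequently $\mathbb ED_h\le Cr\varphi_b(sp)$. For $b\ge3$, also $\mathbb ED_h^2\le Cr^2\varphi_b(sp)^2$.*

The proof is in Appendix B. It gives the adversary one block at a time and charges the gain to the squared gradient in that block. These squared gradients add up to $O(s)$, however many blocks have already been given away. The three rates reflect the capacity of a small ball in $\mathbb R^b$.

Next, fix a head with singular values $\alpha_1\ge\alpha_2\ge\cdots$, continued by zeros. Set

$$\Phi_1(W)=\Big(p\sum_{j\le1/p}\alpha_j^2\Big)^{1/2},\qquad \Phi_b(W)=p^{1/b}\Big(\sum_{l\ge0:\ 2^{bl}\le1/p}4^l\,\alpha_{2^{bl}}^2\Big)^{1/2}\quad(b\ge3).$$

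**Theorem 3.4 (Sharp Bound for Every Head).** *Consider the plain attack under Assumption 3.1, with $b\ne2$. For every $W$, the supremum over $L$-Lipschitz encoders satisfies*

$$\sup_f\mathbb ED_{Wf}\asymp Lr\,\Phi_b(W).$$

The proof in [1] controls the head through a bound $B$ on its entries. In that normalization we obtain the answer for every $b$.

**Corollary 3.5 (Optimality of $\sqrt{ks}$).** *For the plain attack under Assumption 3.1,*

$$\sup_{|W_{ij}|\le B}\ \sup_f\ \mathbb ED_{Wf}\asymp rLB\sqrt{ks}\;\varphi_b(p).$$

Finally, for a Borel classifier $F:\mathbb R^d\to\{1,\dots,k\}$, let $\operatorname{mar}(x)=\inf\{|\delta|:F(x+\delta)\ne F(x)\}$ be its margin against unrestricted attacks.

**Corollary 3.6 (Arbitrary Classifiers).** *Under Assumption 3.1, for $0<\theta\le1$,*

$$\mathbb P\big(\operatorname{mar}(x)\ge\theta r\text{ and the masked adversary can change }F(x)\big)\le C^bp\,\psi_b(\theta).$$

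*For the plain attack and $\theta=c\varphi_b(p)$, some binary classifier makes this probability at least $c$.*

The last three results are proved in Appendix E.

### 3.3 Comparison with the First-Order Bound

**The remainder term.** Fix an encoder and an absolutely continuous input law, and consider the plain attack. By Rademacher's theorem and dominated convergence, $\mathbb ED_f/r\to\mathbb E\|\nabla_Tf\|$ as $r\to0$, where $\nabla_T$ keeps the masked columns. This limit is at most $L\sqrt{sp}$, because $\mathbb E\|\nabla_Tf\|_F^2\le L^2sp$.

For $b\ge2$, the ratio $\varphi_b(sp)/\sqrt{sp}$ is unbounded as $sp\to0$. By Theorem 3.2(ii), an $o(r)$ remainder is therefore not uniform over encoders. At any given radius it can exceed the first-order bound by an arbitrarily large factor.

**The HSIC factor.** Fix a bounded input kernel and a continuous latent kernel. Then $\operatorname{HSIC}(x,f(x))\to0$ whenever $\sup|f|\to0$, since the latent feature map is continuous. The encoders of Theorem 3.2(ii) have $\sup|f|=O(r)$ when the other parameters are fixed. Hence Theorem 3.2(i) cannot be multiplied, uniformly in $r$, by any factor that vanishes with HSIC.

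Such a factor also fails at first order. For $f(x)=\varepsilon\sin(\langle e_1,x\rangle/\varepsilon)$ and an absolutely continuous law, HSIC tends to $0$ with $\varepsilon$, while $\mathbb E|\nabla f|\to2/\pi$. The same example violates the inequality $\mathbb E\|\nabla h\|_F\le\sum_{i,j}|\mathbb E\,\partial_ih_j|$, which is used in the proof of [1, Theorem 3.2].

## 4 An Example at Image Scale

The block attack of [1] uses a $56\times56$ window in a $224\times224\times3$ image. If the window is placed uniformly, it covers each pixel with probability at most $(56/169)^2$. An $\ell_2$ budget $r$ then moves a linear feature of norm one by less than $r/3$ on average.

A nonlinear feature can move by almost $r$. Every window contains one of the $64$ aligned tiles of size $28\times28\times3$, so take $b=2352$. For each tile, draw a Poisson process $\Pi_i\subset\mathbb R^b$ with ten expected points per ball of radius $r$. Put

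$$f(x)=\max_i\big(0.99r-\operatorname{dist}(x_i,\Pi_i)\big)_+ .$$

For fixed $x$, we have $f(x)\ne0$ with probability at most $640\cdot0.99^{2352}<10^{-7}$. A given tile can be moved onto $\Pi_i$ with probability $1-e^{-10}$.

Now average over the processes. For every image distribution and every rule for placing the window given the image, there is a $1$-Lipschitz encoder with $s=1$ that the attack moves by $0.99r$ with probability at least $0.9999$.

## 5 Limitations & Conclusion

**Limitations.** The lower bounds concern the worst Lipschitz encoder and do not say that training finds it. They use the plain $\ell_2$ attack, so we do not claim sharpness under an additional $\ell_\infty$ constraint. The upper bounds require a mask independent of the input, which excludes segmentation masks. We have not determined the sharp bound for a fixed head when $b=2$.

**Conclusion.** For regular inputs and random masks, the worst-case deviation depends on the salient dimension through the product $sp$. The dependence is a square root for independently masked coordinates and a $b$-th root for blocks of size $b\ge3$. Robustness to large patches must therefore be explained by more than the salient dimension and the Lipschitz constant.

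## A Technical Preliminaries

**Maximal functions.** Let $\mathbb B(y,\ell)$ denote a ball in $\mathbb R^b$, and let $A_\ell g(y)$ be the average of $g$ over it. For $g\ge0$ and $0<\tau\le1$, put

$$\mathcal M_\tau g(x)=\sup\{A_\ell g(y):\ \ell>0,\ |y-x|\le\ell/\tau\}.$$

Each of these balls lies in $\mathbb B(x,2\ell/\tau)$. So $\mathcal M_\tau$ is at most $(2/\tau)^b$ times the Hardy–Littlewood operator, and its weak $(1,1)$ constant is at most $(6/\tau)^b$. It is also a contraction on $L^\infty$. Marcinkiewicz interpolation gives

$$\|\mathcal M_\tau g\|_2^2\le8(6/\tau)^b\|g\|_2^2. \tag{1}$$

**Other standard facts.** We use the $L^1$ and $L^2$ Poincaré inequalities on discs. McShane's theorem extends a real Lipschitz function from any subset with the same constant. By the Schur–Horn theorem, every real symmetric matrix is orthogonally similar to one with constant diagonal.

**The examples for Assumption 3.1.** The inequality $\nu(x)\le e^{\|x-y\|_1/\lambda}\nu(y)$ holds for the product Laplace density and is preserved by translations and mixtures. This gives case 1. Case 2 follows because Laplace smoothing converges in $L^1$ as $\lambda\to0$.

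For case 3, take $\lambda=\sigma/(2\sqrt{\log2d})$. Replace the one-dimensional Gaussian log-density by its tangent lines beyond $\pm\sigma^2/\lambda$. This raises the density and adds mass at most $e^{-\sigma^2/(2\lambda^2)}=(2d)^{-2}$. After normalization, the product law is within $1/(4d)$ of the Gaussian. By Gaussian concentration, truncation at $R$ costs at most $1/(2d)$. The total is below $1/d\le p$.

## B Proof of Theorems 3.3 and 3.2(i)

The following lemma bounds the gain from one block. Its proof is in Appendix C.

**Lemma B.1 (Gain from One Block).** *Let $a,t>0$ and $0<\eta\le1/2$. Let $V$ be a Lipschitz map from $\mathbb R^b$ to a Euclidean space. Let $\Gamma:\mathbb R^b\times\mathbb R^b\to\mathbb R$ be continuous, with*

$$\Gamma(x,x)=0,\qquad\Gamma(x,y)\le|V(y)-V(x)|,\qquad y\mapsto\Gamma(x,y)+\frac{|y|^2}{4\eta^2t}\ \text{ convex}.$$

*Put $\Delta(x)=\max_{|y-x|\le a}\{\Gamma(x,y)-|y-x|^2/(2t)\}$. If $\log\nu$ is $(b/a)$-Lipschitz on $\mathbb R^b$, then*

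$$\int\Delta\,\nu\le C^b\,t\,\eta^2\psi_b(\eta)\int\|\nabla V\|_F^2\,\nu .$$

*Proof of Theorem 3.3.* In Steps 1–3, let $x$ have the density $\nu$ from Assumption 3.1. This changes probabilities by at most $p$.

**Step 1. A regularized value for the adversary.** Set

$$w=\theta r,\qquad t_0=w/2,\qquad t=2r^2/w,\qquad\eta=\theta/\sqrt8,$$

so that $t_0=2\eta^2t$. For $y\in\mathbb R^d$, $z\in\mathbb R^k$ and a set $S$ of blocks, define

$$G(y,z)=\sup_{v\in\mathbb R^d}\Big\{|h(y+v)-z|-\frac{|v|^2}{2t_0}\Big\},\qquad G_S(y,z)=\max_\delta\Big\{G(y+\delta,z)-\frac{|\delta|^2}{2t}\Big\}.$$

The maximum is over $\delta$ supported on $S$ with all $|\delta_i|\le a$.

Both functions are $1$-Lipschitz in each argument. Substituting $y'=y+v$ shows that $G(y,z)+|y|^2/(2t_0)$ is a supremum of affine functions of $y$, hence convex. This property survives translations and maxima, so it holds for $G_S$ as well.

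Let $u_S(x)=G_S(x,h(x))$. This function is $2$-Lipschitz, and $u_S\ge u_\emptyset$. Also $u_\emptyset\le t_0/2=w/4$. If $D_h\ge w$, then $u_T\ge w-r^2/(2t)=3w/4$. Thus

$$D_h\ge w\quad\Longrightarrow\quad u_T-u_\emptyset\ge w/2. \tag{2}$$

**Step 2. Adding one block.** Fix $i\notin S$ and freeze all other blocks. For $x,y$ that differ only in block $i$, put

$$\Gamma(x_i,y_i)=G_S(y,h(x))-G_S(x,h(x)).$$

The quadratic penalty is additive over blocks, so the function $\Delta$ of Lemma B.1 is exactly $u_{S\cup\{i\}}-u_S$. With $V=\sqrt2\,(u_S,h)$,

$$\Gamma(x_i,y_i)\le u_S(y)-u_S(x)+|h(y)-h(x)|\le|V(y)-V(x)|.$$

Within a block, $\log\nu$ is Lipschitz with constant $\sqrt b/\lambda\le b/a$. Apply the lemma, integrate over the frozen blocks, and sum over $i$. The map $V$ does not depend on $i$, and $\|\nabla V\|_F^2\le2(4+s)\le10s$. Therefore, for every $S$,

$$\sum_{i\notin S}\mathbb E\big[u_{S\cup\{i\}}-u_S\big]\le C^bs\,t\,\eta^2\psi_b(\eta)\le C^bs\,w\,\psi_b(\theta)=:Q. \tag{3}$$

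**Step 3. Building the mask.** Add blocks in uniformly random order. By (3), a uniform set $S$ of size $j\le N/2$ satisfies

$$\mathbb E[u_S-u_\emptyset]\le\sum_{l=0}^{j-1}\frac Q{N-l}\le\frac{2Qj}N .$$

Given its size, $T$ is uniform. Moreover $\mathbb E|T|=pN$, so $\mathbb P(|T|>N/2)\le2p$. Use (2) and Markov's inequality, and return to the original input law. This gives

$$\mathbb P(D_h\ge w)\le3p+4Qp/w\le C^bsp\,\psi_b(\theta).$$

**Step 4. Moments.** Since $D_h\le r$, we may assume $q=sp<1$. For $b=1,2$, let $\theta_0=\varphi_b(q)\in[q,1]$. Integrating the tail gives

$$\mathbb ED_h/r\le\theta_0+Cq\,\theta_0\psi_b(\theta_0)\le C\theta_0 .$$

For $b\ge3$, the tail is at most $(\theta_0/\theta)^b$ with $\theta_0=Cq^{1/b}$. Hence

$$\mathbb ED_h^2/r^2\le\theta_0^2\Big(1+\frac2{b-2}\Big)\le3\theta_0^2 .\qquad\square$$

Theorem 3.2(i) is the case $h=f/L$, whose Jacobian has rank at most $s$ and operator norm at most one.

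## C Proof of Lemma B.1

Write $g=\|\nabla V\|_F$ and $K=\eta^2\psi_b(\eta)$.

**Step 1. A gain persists on a ball.** Suppose $\Delta(x)>0$. Take a maximizer $y$ and put

$$H=\Gamma(x,y)\ge\Delta(x),\qquad\rho=\min\{a,\sqrt{2tH}\}.$$

Then $|y-x|\le\rho$. By the convexity hypothesis and Jensen's inequality, the average of $\Gamma(x,\cdot)$ over $\mathbb B(y,\ell)$ is at least $H-\ell^2/(4\eta^2t)$. Hence

$$H/2\le A_\ell\big(|V-V(x)|\big)(y)\qquad\text{for }0<\ell\le\eta\rho. \tag{4}$$

**Step 2. Localization.** It suffices to prove that, for every center $z$,

$$\int_{\mathbb B(z,a)}\Delta\le C^btK\int_{\mathbb B(z,4a)}g^2. \tag{5}$$

Indeed, integrate (5) against $\nu(z)\,dz$ and apply Fubini's theorem. If $v_a$ is the volume of a ball of radius $a$, the $\nu$-mass of $\mathbb B(x,a)$ is at least $e^{-b}v_a\nu(x)$. That of $\mathbb B(x,4a)$ is at most $(4e^4)^bv_a\nu(x)$. The lemma follows.

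From now on, $x\in\mathbb B(z,a)$.

**Step 3. The case $b\ne2$.** Let $\zeta$ be uniform in the unit ball. Join $x$ to $y+\rho\zeta$, and then to $y+\eta\rho\zeta$, by straight segments. These stay in $\mathbb B(z,3a)$, so we may set $g=0$ outside that ball.

At time $\tau\in(0,1]$, the point on the first segment is uniform in $\mathbb B(x+\tau(y-x),\tau\rho)$ and has speed at most $2\rho$. The average of $g$ over this ball is at most $\mathcal M_1g(x)$. On the second segment, the point $y+\tau\rho\zeta$ is uniform in $\mathbb B(y,\tau\rho)$ and has speed at most $\rho$. The average of $g$ over this ball is at most $\mathcal M_\tau g(x)$.

Integrate the gradient along the path and average over $\zeta$. For Lipschitz $V$ this is justified by mollification. By (4),

$$H/2\le\rho\,U(x),\qquad U=2\mathcal M_1g+\int_\eta^1\mathcal M_\tau g\,d\tau .$$

Since $\rho\le\sqrt{2tH}$, it follows that $\Delta\le H\le8tU^2$. By (1) and Minkowski's inequality,

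$$\|U\|_2\le C^b\Big(1+\int_\eta^1\tau^{-b/2}d\tau\Big)\|g\|_2 .$$

The integral is at most $2$ for $b=1$, and at most $2\eta^{1-b/2}$ for $b\ge3$. This proves (5).

**Step 4. The case $b=2$.** Here Step 3 would lose a logarithm, so we use orthogonality between scales.

Subtract from $V$ its mean on $\mathbb B(z,4a)$. Multiply by a $(1/a)$-Lipschitz cutoff that equals one on $\mathbb B(z,3a)$ and vanishes outside $\mathbb B(z,4a)$. This preserves (4). By Poincaré's inequality, the new $\int_{\mathbb R^2}g^2$ is at most $C$ times the old $\int_{\mathbb B(z,4a)}g^2$. We keep the names $V$ and $g$.

Choose integer powers of two $\ell_0\in(\eta\rho/2,\eta\rho]$ and $\ell_1\in[\rho,2\rho)$. At most $J=\log_2(4/\eta)$ powers of two lie in $[\ell_0,\ell_1)$. Let $P_\ell=A_\ell^2$. Its kernel is a probability density, bounded by $1/(\pi\ell^2)$ and supported in $\mathbb B(0,2\ell)$.

Poincaré's inequality on $\mathbb B(y,2\ell_0)$ gives

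$$A_{\ell_0}\big(|V-P_{\ell_0}V(y)|\big)(y)\le C\eta\rho\,\mathcal M_\eta g(x).$$

Integration along rays from $x$ in $\mathbb B(x,5\rho)$ gives

$$|P_{\ell_1}V(y)-V(x)|\le C\rho\,\mathcal M_1g(x).$$

If these two left-hand sides add up to at least $H/4$, then $H\le Ct\,(\mathcal M_1g+\eta\mathcal M_\eta g)^2(x)$. By (1), such points contribute at most $Ct\|g\|_2^2$ to the left side of (5).

At every other point with $\Delta(x)>0$, (4) and the triangle inequality give

$$\sum_{\ell_0\le\ell<\ell_1}|P_\ell V(y)-P_{2\ell}V(y)|\ge H/4,$$

where $\ell$ runs over powers of two. Put $E_\ell=|(A_\ell-A_{2\ell})V|$. We have $P_\ell-P_{2\ell}=(A_\ell+A_{2\ell})(A_\ell-A_{2\ell})$, and $A_\ell\le4A_{2\ell}$ on nonnegative functions. So

$$\sum_{\ell_0\le\ell<\ell_1}A_{2\ell}E_\ell(y)\ge H/20 .$$

Let $\Lambda$ be the power of two in $(H/2,H]$. Values $E_\ell\le\Lambda/(40J)$ contribute at most $H/40$ to this sum. All the balls involved lie in $\mathbb B(x,3\rho)\subseteq\mathbb B(x,6\sqrt{t\Lambda})$. Summing now over all powers of two $\ell$ and $\Lambda$, we obtain

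$$\Delta(x)\le C\sum_{\ell,\Lambda}\ell^{-2}\int_{\mathbb B(x,6\sqrt{t\Lambda})}E_\ell\,\mathbf 1\{\Lambda<40JE_\ell\}.$$

Integrate in $x$ and sum the geometric series in $\Lambda$. These points contribute at most

$$CtJ\sum_\ell\ell^{-2}\|E_\ell\|_2^2 .$$

The Fourier multiplier of $A_\ell-A_{2\ell}$ is $O(\min\{\ell^2|\omega|^2,1\})$, and $\sum_\ell\ell^{-2}\min\{\ell^4|\omega|^4,1\}\le C|\omega|^2$. By Plancherel's theorem, the last display is at most $CtJ\|g\|_2^2$. Since $J\le CK$, this proves (5). $\square$

## D Proof of Theorem 3.2(ii)

By scaling, take $L=1$ and $r=2$. We construct a random encoder that works for every fixed $x$. Averaging over $x$ then yields a deterministic encoder for any input law.

Let $\Pi_1,\dots,\Pi_N$ be independent Poisson processes in $\mathbb R^b$ with one expected point per unit ball. Put $\xi_i(x)=\operatorname{dist}(x_i,\Pi_i)$. For fixed $x$ these variables are independent, with $\mathbb P(\xi_i>u)=e^{-u^b}$. In particular, their density is at most $bu^{b-1}$, and $\mathbb P(1<\xi_i\le2)>1/5$.

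**Step 1. A slope profile.** For an integer $n\ge1$, let $\gamma$ vanish on $(1,\infty)$. On $[0,1]$ set

$$\gamma(u)=\begin{cases}n^{-1/2},&b=1,\\[2pt] \min\{1,1/(u\sqrt n)\}\big/\sqrt{1+\log n},&b=2,\\[2pt] \mathbf 1\{u\le n^{-1/b}\},&b\ge3.\end{cases}$$

This function is nonincreasing and at most one. Let $\Psi(u)=\int_0^u\gamma$. Direct integration gives

$$n\,\mathbb E\gamma(\xi_i)^2\le n\int_0^1\gamma(u)^2\,bu^{b-1}du=1,\qquad\Psi(1)\ge\tfrac12\varphi_b(1/n).$$

**Step 2. One feature on $n$ blocks.** For a group $I$ of $n$ blocks, consider $\sum_{i\in I}\Psi(\xi_i)$ on the set

$$\Omega=\Big\{x\in(\mathbb R^b)^I:\ \sum_{i\in I}\gamma(\xi_i(x))^2\le3\Big\}.$$

By monotonicity, $|\Psi(u)-\Psi(v)|\le|u-v|\max\{\gamma(u),\gamma(v)\}$. By Cauchy–Schwarz, the sum is therefore $\sqrt6$-Lipschitz on $\Omega$. Divide it by $\sqrt6$, extend it by McShane's theorem, and clip to $[0,n]$. Call the resulting $1$-Lipschitz function $f_I$.

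Fix $i\in I$. By independence and Markov's inequality, with probability at least $1/10$ we have both

$$1<\xi_i\le2\qquad\text{and}\qquad\sum_{j\in I\setminus\{i\}}\gamma(\xi_j)^2\le2 .$$

On this event, move $x_i$ to the nearest point of $\Pi_i$. The move has length at most $r$, and both endpoints lie in $\Omega$. It changes $f_I$ by $\Psi(1)/\sqrt6$.

**Step 3. Several features.** Let $m=\lfloor1/p\rfloor$, $s'=\min\{s,m\}$ and $n=\lfloor1/(s'p)\rfloor$. Then

$$1/(2p)\le s'n\le1/p\le N,\qquad\varphi_b(1/n)\ge\varphi_b(sp).$$

Choose $s'$ disjoint groups of $n$ blocks. Let $f$ consist of their features $f_I$, padded with zeros. The groups are disjoint, so $f$ is $1$-Lipschitz.

Under either mask model, $T$ misses all the groups with probability at most $(1-p)^{s'n}\le e^{-1/2}$. Otherwise, apply Step 2 to the first block of $T$ that lies in a group. Thus

$$\mathbb P\Big(D_f\ge\frac{\varphi_b(sp)}{2\sqrt6}\Big)\ge\frac{1-e^{-1/2}}{10}.\qquad\square$$

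## E Proofs of Theorem 3.4 and the Corollaries

Take $L=1$ and $W\neq0$.

*Proof of Corollary 3.5.* Apply Theorem 3.3 to $Wf/\|W\|$, with $\|W\|_F^2/\|W\|^2$ in place of $s$. Since $\varphi_b(q)/\sqrt q$ is nonincreasing,

$$\mathbb ED_{Wf}\le Cr\|W\|_F\,\varphi_b(p). \tag{6}$$

The upper bound follows from $\|W\|_F\le B\sqrt{ks}$. For the lower bound, let every entry of $W$ equal $B$. Take $f=f_0\mathbf 1/\sqrt s$, where $f_0$ is the scalar encoder of Theorem 3.2(ii). Then $D_{Wf}=B\sqrt{ks}\,D_{f_0}$. $\square$

*Proof of Theorem 3.4.* Rotations preserve the class of encoders, so we may take $W$ diagonal. Let $m=\lfloor1/p\rfloor$. The mask meets $\{1,\dots,m\}$ with probability at least $1-e^{-1/2}$. The encoders below are truncated or padded with zeros to have $s$ coordinates. Truncation only removes coordinates with $\alpha_j=0$.

**Step 1. The case $b=1$.** Apply (6) to the part of $W$ containing its first $m$ singular values. The remainder contributes at most $r\alpha_{m+1}\le\sqrt2\,r\,\Phi_1(W)$. This proves the upper bound.

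For the lower bound, choose an orthogonal matrix $O$ such that $O^\top\operatorname{diag}(\alpha_1^2,\dots,\alpha_m^2)O$ has constant diagonal. Let $f(x)=O(x_1,\dots,x_m)^\top$. Moving any one of these $m$ coordinates by $r$ changes $Wf$ by

$$r\Big(\frac1m\sum_{j\le m}\alpha_j^2\Big)^{1/2}\ge r\,\Phi_1(W).$$

**Step 2. The upper bound for $b\ge3$.** Put $j_l=2^{bl}$ and $\beta_l=2^lp^{1/b}$ for $0\le l\le l_*$, where $l_*$ is the largest index with $j_l\le1/p$. Then $\beta_{l_*}\in(1/2,1]$ and $\Phi_b(W)^2=\sum_l\alpha_{j_l}^2\beta_l^2$.

Split $Wf$ into parts $h_l$. For $l<l_*$, the part $h_l$ has the coordinates $j_l\le j<j_{l+1}$, and $h_{l_*}$ has all remaining coordinates. For $l<l_*$, Theorem 3.3 gives

$$\mathbb ED_{h_l}^2\le Cr^2\alpha_{j_l}^2(j_{l+1}p)^{2/b}=4Cr^2\alpha_{j_l}^2\beta_l^2 .$$

For $l=l_*$, the Lipschitz bound gives $D_{h_l}\le r\alpha_{j_l}\le2r\alpha_{j_l}\beta_l$. Now use $D_{Wf}^2\le\sum_lD_{h_l}^2$.

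**Step 3. The lower bound for $b\ge3$.** Take $r=2$ and the variables $\xi_i$ of Appendix D. Let $\mathcal J_0=\{1\}$ and $\mathcal J_l=\{j_{l-1}+1,\dots,j_l\}$, so that $j_l/2\le|\mathcal J_l|\le m$.

For each $l$, partition $\{1,\dots,m\}$ as evenly as possible into groups $I_j$ indexed by $j\in\mathcal J_l$. Each has size at most $3m/j_l\le3\beta_l^{-b}$. For $j\in\mathcal J_l$, define

$$f_j(x)=\max_{i\in I_j}\chi_l(\xi_i(x)),\qquad\chi_l(u)=\min\{\beta_l/2,\ (\beta_l-u)_+\}.$$

The functions $\chi_l$ vary on the intervals $[\beta_l/2,\beta_l]$, whose interiors are disjoint. Hence

$$|f(x)-f(y)|^2\le\sum_i\sum_l|\chi_l(\xi_i(x))-\chi_l(\xi_i(y))|^2\le|x-y|^2 .$$

Let $i$ be the first masked block. With probability at least $c$, we have $i\le m$ and $1<\xi_i\le2$. Condition on this and move $x_i$ onto $\Pi_i$.

For each $l$, with probability at least $e^{-3}$, all other blocks in the level-$l$ group of $i$ have $\xi\ge\beta_l$. The corresponding feature then moves from $0$ to $\beta_l/2$, and its singular value is at least $\alpha_{j_l}$. By convexity of the norm, the conditional expected change of $Wf$ is at least $e^{-3}\Phi_b(W)/2$. Averaging gives a deterministic encoder. $\square$

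*Proof of Corollary 3.6.* We may assume that $F$ is not constant. Let $Z$ be the closed set of points at which $F$ is not locally constant. A segment whose endpoints have different labels meets $Z$. It follows that $\operatorname{mar}(x)=\operatorname{dist}(x,Z)$, which is $1$-Lipschitz.

If an admissible $\delta$ changes the label, then $x+\tau\delta\in Z$ for some $\tau\in[0,1]$, and $\tau\delta$ is also admissible. Hence $D_{\operatorname{mar}}\ge\operatorname{mar}(x)$. Apply Theorem 3.3 with $s=1$.

For the converse, take a scalar $f$ from Theorem 3.2(ii), so that $\mathbb P(D_f\ge w)\ge c$ for $w=cr\varphi_b(p)$. Let $F$ be the parity of $\lfloor f/w+\upsilon\rfloor$, with $\upsilon$ uniform in $[0,1]$.

If $D_f\ge w$, continuity gives an admissible perturbation that changes $f$ by exactly $w$, and this flips the label. For each $x$, we have $\operatorname{mar}(x)\ge w/4$ with probability at least $1/2$ over $\upsilon$. Some fixed value of $\upsilon$ therefore gives the required classifier. $\square$
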